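# Convergence to Second-Order Points of a Trust-Region Algorithm with a Memoryless Penalty Parameter for Regular Equality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

El-Alem proved that a trust-region algorithm with a nonmonotonic penalty parameter satisfies the second-order necessary conditions in the limit along a subsequence. We show by example that his limit inferior cannot be replaced by a limit. We then add one adaptively weighted higher-order term to the predicted reduction, and require the radius to expand after very successful steps. The penalty parameter may now be reset at every trial step to any value in a fixed bounded interval. It is raised only when the usual test fails, and the raised value need not be kept.

We assume exact subproblem solutions, bounded data, a constraint Jacobian of uniformly full rank, and uniformly continuous Hessians. The first- and second-order errors then tend to zero along the whole sequence. If the iterates have a limit point near which the data are analytic or definable, they converge to it with finite length. For $\nu$-Hölder Hessians, the algorithm with a restoration phase meets gradient, curvature and feasibility tolerances in

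$$O\big(\varepsilon_g^{-(2+\nu)/(1+\nu)}+\varepsilon_H^{-(2+\nu)/\nu}+\log\log(4/\varepsilon_c)\big)$$

evaluations, without knowing $\nu$. This is optimal among deterministic second-order methods when the dimension is unrestricted.

**Key Words:** Equality constrained optimization, trust-region methods, nonmonotonic penalty parameter, second-order point, convergence of iterates, evaluation complexity.

## 1 Introduction

We consider the problem

$$\text{(EQ)}\qquad \min f(x)\quad\text{s. t.}\quad h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$, $1\le m<n$, are twice continuously differentiable, and the $n\times m$ matrix $\nabla h$ has full column rank. Let $\ell(x,\lambda)=f(x)+\lambda^Th(x)$. We call $x$ a *second-order point* if $h(x)=0$ and, for some $\lambda$, $\nabla_x\ell(x,\lambda)=0$ and $\nabla_x^2\ell(x,\lambda)$ is positive semidefinite on the null space of $\nabla h(x)^T$.

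For the algorithm of Ref. 2, with Lipschitz continuous Hessians, El-Alem (Ref. 1, Theorem 4.1) proved

$$\liminf_{k\to\infty}\big[\|Z_k^T\nabla f_k\|+\|h_k\|+\gamma_k\big]=0.$$

Here $Z_k$ is an orthonormal basis of the null space of $\nabla h_k^T$, and $\gamma_k$ is the multiplier of the tangential trust-region constraint.

We keep his subproblems, multiplier estimate and merit function. We change the predicted reduction, and we require the radius to expand after very successful steps. Under his boundedness and rank assumptions, with Hessians that need only be uniformly continuous, we obtain the following results.

1. The limit inferior becomes a limit, even if the penalty parameter is reset at every trial step and oscillates forever (Theorem 4.1).
2. The iterates converge to a single second-order point if they have a limit point near which the data are analytic or definable, or satisfy a Polyak–Łojasiewicz inequality. In the last case the first-order error converges superlinearly, even if the solution is not isolated (Theorem 4.2).
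3. For Hölder Hessians, and with a restoration phase, the evaluation complexity matches a deterministic, dimension-free lower bound in all three tolerances (Theorems 4.3 and 4.4).

Some change to the algorithm is necessary. Examples 4.1 and 4.2 show that the first two conclusions fail for the original one.

Sections 1.1 and 1.2 discuss earlier work. Section 2 describes the algorithm, Section 3 lists the assumptions, Section 4 gives the analysis, and Section 5 concludes. All norms are Euclidean or spectral, and a subscript $k$ on a function denotes its value at $x_k$.

### 1.1 Nonmonotonic Penalty Parameters

The scheme of Refs. 1–2 never lets the penalty parameter fall below the smallest of its last few values, so it has a nondecreasing lower bound. Gomes, Maciel and Martínez (Ref. 3) permit departures from monotonicity that die out as $k$ grows. Curtis and Nocedal (Ref. 4) use an interval of penalty values with nondecreasing endpoints.

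Here the penalty parameter need retain nothing from earlier iterations. The algorithm does keep one nondecreasing scalar, but this scalar multiplies the cube of the step length in the acceptance test. We prove that it stays bounded.

### 1.2 Second-Order Results for Problem (EQ)

Dennis and Vicente (Ref. 5) also proved subsequential second-order convergence for (EQ). Without constraints, expanding the radius after very successful steps is known to make every limit point a second-order point (Ref. 6, Theorem 6.6.8).

Goyens, Eftekhari and Boumal (Ref. 7) used Fletcher's penalty function to obtain the complexity bound $O(\varepsilon_g^{-2}+\varepsilon_H^{-3}+\varepsilon_c^{-2})$. The best bound that we know for (EQ) is

$$O(\varepsilon_g^{-3/2}+\varepsilon_H^{-3}+\varepsilon_c^{-1}),$$

due to Dimou and O'Neill (Ref. 8); see also Ref. 9. They assume Lipschitz Hessians and use cubic subproblems, second-order corrections and a monotone penalty parameter. Unlike us, they allow inexact subproblem solutions. Theorem 4.3 replaces $\varepsilon_c^{-1}$ by a double logarithm and covers every Hölder exponent. The double logarithm comes from an elementary restoration phase, which could also be attached to other methods.

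Hölder Hessians are treated in Ref. 10 for feasible methods on manifolds, where the optimal bound requires knowledge of the exponent. Sirotenko (Ref. 11) obtains the optimal first-order bound for an unconstrained trust-region method without this knowledge.

Several of our ingredients have precedents. The basic predicted reduction is that of Powell and Yuan (Ref. 12). Cubic decrease conditions come from Refs. 13–14. Hamad and Hinder (Ref. 15) introduced the addition of a gradient-based term to the predicted reduction. The error in the linearized gradient serves as a smoothness estimate in Ref. 16, and an accumulating cubic weight appears in Ref. 17. The finite-length argument follows the approach of Refs. 18–19.

## 2 Trust-Region Algorithm

### 2.1 Computing the Trial Steps

Write $J=\nabla h$ and define the following functions of $x$:

$$\Pi=I-J(J^TJ)^{-1}J^T,\qquad \lambda=-(J^TJ)^{-1}J^T\nabla f,$$

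$$g=\nabla f+J\lambda=\Pi\nabla f,\qquad B=\nabla^2f+\textstyle\sum_i\lambda_i\nabla^2h_i .$$

Thus $\|g\|=\|Z^T\nabla f\|$. The first- and second-order errors are

$$\sigma=\|g\|+\|h\|,\qquad \tau=-\lambda_{\min}(\Pi B\Pi)\ge0,$$

where $\lambda_{\min}$ denotes the smallest eigenvalue. Second-order points are exactly the points with $\sigma=\tau=0$.

At an iterate $x$ with radius $\Delta$, the trial step is $s=u+t$. Its normal and tangential components are global solutions of

$$\min\{\|h+J^Tu\|:\ \Pi u=0,\ \|u\|\le\Delta\},$$

$$\min\{(g+Bu)^Tt+\tfrac12t^TBt:\ J^Tt=0,\ \|t\|\le\Delta\}.$$

The components are orthogonal, so $\|s\|\le\sqrt2\Delta$. The optimality conditions for the second subproblem (Ref. 6, Section 7.2) give a multiplier $\gamma$ such that

$$\Pi(g+Bs)=-\gamma t,\qquad \gamma(\Delta-\|t\|)=0,\qquad \gamma\ge\tau. \tag{1}$$

The linearized constraint residual and the normal and tangential predicted decreases are

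$$q=h+J^Tu,\qquad N=\|h\|^2-\|q\|^2,\qquad T=-(g+Bu)^Tt-\tfrac12t^TBt .$$

A subscript $+$ denotes evaluation at $x+s$, and $\delta\lambda=\lambda_+-\lambda$. Step quantities with subscript $k$, including $\Delta_k$, belong to the step *accepted* at $x_k$.

### 2.2 Testing the Steps

We use Fletcher's merit function and its actual reduction,

$$\Phi(x,r)=f(x)+\lambda(x)^Th(x)+r\|h(x)\|^2,\qquad A=\Phi(x,r)-\Phi(x+s,r).$$

The predicted reduction of Refs. 1 and 12 is

$$P^0=-g^Ts-\tfrac12s^TBt-\delta\lambda^T(h+\tfrac12J^Ts)+rN .$$

At iteration $k$ we use instead

$$P=P^0+E,\qquad E=\|s\|\|e\|+\kappa_k\|s\|^3,\qquad e=\nabla_x\ell(x+s,\lambda)-g-Bs. \tag{2}$$

The vector $e$ costs no new evaluation, because $\lambda_+$ already requires the gradients at $x+s$. The weight accumulates the increases in infeasibility:

$$\kappa_0=1,\qquad \kappa_{k+1}=\kappa_k+\max\{0,\|h_{k+1}\|^2-\|h_k\|^2\}. \tag{3}$$

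Fix $0<\eta_1\le\eta_2<1$, $0<a_1\le a_2<1/\sqrt2$, $a_3>1$, $a_4\ge\sqrt2a_3$, and $\Delta_\star>0$. Let $\Gamma=A/P$. The next radius $\Delta^{\rm new}$ is any number allowed by the following rules.

**(R1)** If $\Gamma<\eta_1$, the step is rejected and $a_1\|s\|\le\Delta^{\rm new}\le a_2\|s\|$.

**(R2)** If $\Gamma\ge\eta_1$, the step is accepted and $a_1\|s\|\le\Delta^{\rm new}\le\min\{\Delta_\star,a_4\Delta\}$.

**(R3)** If $\Gamma\ge\eta_2$, then also $\Delta^{\rm new}\ge\min\{\Delta_\star,a_3\|s\|\}$.

The practical update of Ref. 1 has this form when its expansion factor exceeds one.

### 2.3 Updating the Penalty Parameter

Write $P=Q+rN$, where $Q$ does not depend on $r$. Fix $\rho>0$ and $r_\star\ge1$.

**Scheme 2.1.** For each trial step at $x_k$, choose any tentative value

$$1\le\hat r\le\max\{r_\star,r_0,\dots,r_{k-1}\}.$$

If $Q+\hat rN\ge\frac12\hat rN$, set $r=\hat r$. Otherwise set $r=\rho-2Q/N$.

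The memoryless choice is $\hat r=1$ at every trial step. The monotone choice $\hat r=r_{k-1}$ is also allowed. So is El-Alem's choice

$$\hat r=\min\{\rho+\min W_k,\ \max W_k\}, \tag{4}$$

where $W_k$ is a window of fixed length holding the most recent accepted values, initially all equal to one.

### 2.4 Summary of the Algorithm

**Algorithm 2.1.** Choose $x_0$ and an initial radius in $(0,\Delta_\star]$. Set $k=0$.

*Step 1.* If $\sigma_k=\tau_k=0$, stop.

*Step 2.* Compute a trial step as in Section 2.1.

*Step 3.* Choose $r$ by Scheme 2.1.

*Step 4.* Apply (R1)–(R3). If the step is rejected, return to Step 2.

*Step 5.* Set $x_{k+1}=x_k+s_k$, apply (3), increase $k$, and return to Step 1.

For the complexity result, we are given $\varepsilon_g,\varepsilon_H,\varepsilon_c\in(0,\frac12]$ and seek a point with

$$\|g\|\le\varepsilon_g,\qquad \tau\le\varepsilon_H,\qquad \|h\|\le\varepsilon_c. \tag{5}$$

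**Scheme 2.2 (Restoration).** Pause Algorithm 2.1 when the total number $K$ of trial steps equals $1,2,4,8,\dots$. Among the iterates so far with $\sigma\le\varepsilon_g/2$ and $\tau\le\varepsilon_H/2$, if any, let $y_0$ have the smallest $\|h\|$. Take at most $K$ Gauss–Newton steps

$$y_{i+1}=y_i-[J(J^TJ)^{-1}h](y_i), \tag{6}$$

abandoning them if one would leave the unit ball about $y_0$. Stop if some $y_i$ satisfies (5). Otherwise resume Algorithm 2.1 where it was paused.

## 3 Assumptions

Let $\Omega$ be an open convex set containing all iterates and trial points.

**(A1)** $f,h_1,\dots,h_m\in C^2(\Omega)$.

**(A2)** $J$ has full column rank in $\Omega$.

**(A3)** The functions $f$ and $h$, their first and second derivatives, and $(J^TJ)^{-1}$ are bounded in $\Omega$.

**(A4)** The Hessians $\nabla^2f$ and $\nabla^2h_i$ are uniformly continuous in $\Omega$.

Assumptions (A1)–(A3) are those of Ref. 1, and (A4) weakens the Lipschitz condition used there.

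Let $\omega$ be a concave nondecreasing common modulus of continuity of the Hessians, positive on $(0,\infty)$ and tending to zero at zero. One exists: if $\omega_0$ is their ordinary modulus and $M_0$ bounds them, take $\omega(a)=a+\inf_{d>0}[\omega_0(d)+2M_0a/d]$. The Hessians are *$\nu$-Hölder*, with $0<\nu\le1$, if we may take $\omega(a)=La^\nu$.

We write $X\lesssim Y$ for $X\le CY$. Unless stated otherwise, constants depend only on $m$, the bounds in (A3), $\omega$, and the parameters of the algorithm, including the initial radius. They do not depend on $n$, $k$, $\kappa_k$, the tolerances, or the tentative penalty values.

Concavity gives $\omega(ca)\le\max\{1,c\}\,\omega(a)$ and $\min\{1,a\}\lesssim\omega(a)$. By (A1)–(A3), the functions $h,J,\Pi,\lambda,g$ are bounded and Lipschitz in $\Omega$. Hence every trial step satisfies

$$\|s\|+T+N\lesssim1,\qquad \|\delta\lambda\|+\|e\|\lesssim\|s\|,\qquad \|h_+-q\|\lesssim\|s\|^2. \tag{7}$$

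With (A4), we also have

$$\|e\|+\|s\|^2\lesssim\|s\|\,\omega(\|s\|),\qquad |\tau(x)-\tau(y)|\lesssim\omega(\|x-y\|). \tag{8}$$

Finally, let $b$ bound $\|B\|$, let $\beta>0$ bound the singular values of $J$ from below, and put $w=\max\{1,b/\beta\}$.

## 4 Convergence Results

### 4.1 Intermediate Results

The quantity

$$R=\gamma\|t\|+w\|q\|$$

measures how far the trial step is from solving the Newton equations for (EQ). The first lemma relates it to the predicted decreases and to the errors at both ends of the step.

**Lemma 4.1.** Assume (A1)–(A3). If $q\ne0$, then $\|u\|=\Delta$. If $R>0$, then $\|s\|\ge\Delta$. Moreover,

$$\|q\|\le\|h\|-\beta\|u\|,\qquad N\ge\beta\|h\|\|u\|\ge\beta^2\|u\|^2,\qquad T\ge\tfrac12\gamma\Delta^2, \tag{9}$$

$$\gamma\|s\|\lesssim R,\qquad R\|s\|\lesssim T+N,\qquad \sigma\lesssim R+\|s\|, \tag{10}$$

$$R\le\|g\|+w\|h\|+\tau\Delta, \tag{11}$$

$$\|g_+\|\le\gamma\|t\|+\|e\|+C\|s\|^2,\qquad \|g_+\|+w\|h_+\|\le R+\|e\|+C\|s\|^2. \tag{12}$$

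**Proof.** Let $u^*=-J(J^TJ)^{-1}h$, so that $\beta\|u^*\|\le\|h\|$. If $\|u^*\|\le\Delta$, then $u=u^*$ and $q=0$. Otherwise $\|u\|=\Delta$, and comparison with $\Delta u^*/\|u^*\|$ gives $\|q\|\le\|h\|-\beta\Delta$. This proves the first inequality of (9). The second follows from $N=(\|h\|-\|q\|)(\|h\|+\|q\|)$. By (1),

$$T=\tfrac12t^T(B+\gamma I)t+\tfrac12\gamma\|t\|^2\ge\tfrac12\gamma\Delta^2 .$$

If $R>0$, one of the two components has length $\Delta$, so $\|s\|\ge\Delta$. We have $\gamma\|s\|\le\sqrt2\gamma\|t\|$ and $\|q\|\|s\|\le\sqrt2\|h\|\|u\|$. With (9), these give the first two bounds in (10). The third follows from $g=-\gamma t-\Pi Bs$ and $h=q-J^Tu$.

Multiplying the first equation of (1) by $t$ gives $\gamma\|t\|\le\|g\|+b\|u\|+\tau\Delta$. Adding $w\|q\|\le w\|h\|-b\|u\|$ proves (11).

Finally, let $\mu=-(J^TJ)^{-1}J^TBs$. Then $\|\mu\|\lesssim\|s\|$ and

$$\nabla f_++J_+(\lambda+\mu)=-\gamma t+e+(J_+-J)\mu .$$

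Since $\lambda_+$ is the least-squares multiplier, the norm of this vector is at least $\|g_+\|$. This and (7) prove (12). □

If $s=0$, then (1) and Lemma 4.1 give $\sigma=\tau=0$. Hence all trial steps of the algorithm are nonzero.

The next lemma bounds the penalty parameter, however close the iterates come to stationarity.

**Lemma 4.2.** Assume (A1)–(A3). Scheme 2.1 is well defined, and there is a constant $\bar r$ such that every trial step satisfies $1\le r\le\bar r$ and

$$T+N+E\lesssim P,\qquad \big|\|h_+\|^2-\|q\|^2\big|\lesssim\|s\|P. \tag{13}$$

In addition, $X=u^T(Bs+J\delta\lambda)$ satisfies

$$|X|\lesssim\|u\|\,(T+\|e\|+\|s\|^2). \tag{14}$$

**Proof.** The definition of $e$ gives

$$Bs+J\delta\lambda=g_+-g-e-(J_+-J)\delta\lambda .$$

Since $\Pi u=0$, we have $u^Tg=0$ and $u^Tg_+=u^T(\Pi_+-\Pi)g_+$. Therefore

$$|X|\lesssim\|u\|\,(\|s\|\|g_+\|+\|e\|+\|s\|^2).$$

Now (12) and (9) give (14).

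From the definitions,

$$Q=T+E+S,\qquad S=\tfrac12u^TBt-\delta\lambda^T(h+\tfrac12J^Tu).$$

If $q\ne0$, then $\|s\|\le\sqrt2\|u\|$, so $|S|\lesssim\|h\|\|u\|\lesssim N$.

If $q=0$, then $h=-J^Tu$ and $S=\frac12X-\frac12u^TBu$. By (7) and $\kappa_k\ge1$,

$$(T+\|e\|+\|s\|^2)^2\lesssim T+E .$$

Thus (14) and Young's inequality give $|S|\le\frac12(T+E)+C\|u\|^2$. By (9), in both cases there is a constant $b_1$ with

$$Q\ge\tfrac12(T+E)-b_1N. \tag{15}$$

In particular, the test in Scheme 2.1 cannot fail when $N=0$. When it fails, $\hat r<\rho-2Q/N\le\rho+2b_1$. By induction, $1\le r\le\bar r:=\max\{r_\star,\rho+2b_1\}$.

Both branches of the scheme give $P\ge rN/2\ge N/2$. Hence (15) yields $\frac12(T+E)\le(1+2b_1)P$, which proves the first bound in (13). For the second, (7) and (10) give

$$\big|\|h_+\|^2-\|q\|^2\big|\lesssim\|q\|\|s\|^2+\|s\|^4\lesssim\|s\|(T+N+E).\qquad\square$$

Because $r_k$ varies freely, the reductions $A_k$ do not telescope. We compare them with the reductions of the fixed function

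$$V(x)=\Phi(x,\bar r),$$

which the algorithm does not know.

**Lemma 4.3.** Assume (A1)–(A3). Then $\sum_kA_k\lesssim1$ and $\kappa_k\lesssim1$. If infinitely many steps are accepted, then $s_k\to0$ and

$$V_k-V_{k+1}\ge\tfrac12A_k>0\quad\text{for all large }k. \tag{16}$$

**Proof.** Let $d_k=\kappa_{k+1}-\kappa_k$. Since $\|q_k\|\le\|h_k\|$ and $A_k\ge\eta_1P_k$, (13) gives

$$d_k\lesssim\|s_k\|A_k,\qquad \kappa_k\|s_k\|^3\lesssim A_k\lesssim1. \tag{17}$$

The last bound holds because $\Phi$ is bounded on $\Omega\times[1,\bar r]$. Also,

$$V_k-V_{k+1}=A_k+(\bar r-r_k)(\|h_k\|^2-\|h_{k+1}\|^2)\ge A_k-\bar rd_k. \tag{18}$$

By (17), $d_k\lesssim\kappa_k^{-1/3}A_k$. So there is a constant $\bar\kappa$ such that $\bar rd_k\le A_k/2$ whenever $\kappa_k\ge\bar\kappa$. The indices with $\kappa_k<\bar\kappa$ form an initial segment, over which the sum of the $d_k$ is at most $\bar\kappa+\sup_\Omega\|h\|^2$. Summing (18) gives

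$$\tfrac12\sum_kA_k\le2\sup_\Omega|V|+\bar r\big(\bar\kappa+\sup_\Omega\|h\|^2\big).$$

Now (17) gives $\sum_kd_k\lesssim1$ and $s_k\to0$. Hence $d_k/A_k\to0$, and (16) follows from (18). □

A step can fail to be very successful only if its predicted decreases are small.

**Lemma 4.4.** Assume (A1)–(A4). Every trial step with $\Gamma<\eta_2$ satisfies

$$T+N\lesssim\|s\|^2\omega(\|s\|).$$

**Proof.** Direct substitution gives

$$\begin{aligned}A-P={}&\big[\ell(x,\lambda)-\ell(x+s,\lambda)+g^Ts+\tfrac12s^TBs\big]-\tfrac12X\\&-\delta\lambda^T(h_+-q)-r(\|h_+\|^2-\|q\|^2)-E .\end{aligned}$$

The bracket is $O(\|s\|^2\omega(\|s\|))$ by Taylor's theorem. The same bound holds for $E$, by (8) and Lemma 4.3. Applying (7), (13) and (14) to the other terms, we obtain

$$(1-\eta_2)P<P-A\le C\|s\|^2\omega(\|s\|)+C\|s\|P .$$

If $C\|s\|\le(1-\eta_2)/2$, the claim follows from (13). Otherwise $\|s\|$ is bounded below by a positive constant, and the claim follows from $T+N\lesssim1$. □

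The following lemma shows that the residual $R$ never exceeds the order of the Taylor error.

**Lemma 4.5.** Assume (A1)–(A4). Every trial step satisfies

$$R\lesssim\|s\|\,\omega(\|s\|), \tag{19}$$

and consequently

$$\sigma\lesssim\|s\|,\qquad \tau\le\gamma\lesssim\omega(\|s\|),\qquad \sigma_+\lesssim\|s\|\,\omega(\|s\|). \tag{20}$$

Only finitely many trial steps are rejected at each iterate.

**Proof.** For any one step, (19) implies (20), by (8), (10) and (12).

If $\Gamma<\eta_2$, then (19) follows from Lemma 4.4 and (10). This covers all rejected steps. Infinitely many rejections at one iterate would drive $\|s\|$ to zero. Then (20) would give $\sigma=\tau=0$ there, contrary to Step 1.

It remains to treat accepted steps. Call $k$ an *anchor* if at least one of the following holds: $k=0$; $R_k=0$; $\Gamma_k<\eta_2$; $\Delta_k=\Delta_\star$; a step was rejected at $x_k$.

*Case 1: $k$ is an anchor.* We may assume $\Gamma_k\ge\eta_2$ and $R_k>0$, so that $\|s_k\|\ge\Delta_k$. If $\Delta_k$ equals $\Delta_\star$ or the initial radius, then (19) holds because $R_k\lesssim1$ by (11).

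Otherwise a step was rejected at $x_k$. Mark the last such step with primes, so that $a_1\|s'\|\le\Delta_k<\Delta'$. Then $N_k\le N'$. Since $t_k$ is feasible for the primed tangential subproblem,

$$T_k\le T'+b\|u'-u_k\|\Delta_k .$$

If $q_k=0$, then $u'=u_k$. If $q_k\ne0$, then $\|u_k\|=\Delta_k$ and $\|u'\|\le\Delta_k/a_1$, so $\|u'-u_k\|\Delta_k\lesssim N_k$ by (9). In either case, Lemma 4.4 gives

$$T_k+N_k\lesssim T'+N'\lesssim\|s'\|^2\omega(\|s'\|)\lesssim\|s_k\|^2\omega(\|s_k\|).$$

Now (19) follows from (10).

*Case 2: $k$ is not an anchor.* Let $j$ be the last anchor before $k$. For $j<i\le k$, the first trial step at $x_i$ was accepted, with $\Gamma_i\ge\eta_2$, $\Delta_i<\Delta_\star$ and $\Delta_i\le\|s_i\|$. Rules (R2) and (R3) give

$$\|s_{j+1}\|\ge a_1\|s_j\|,\qquad \|s_{i+1}\|\ge a_3\|s_i\|\quad(j<i<k).$$

Since $a_3>1$, it follows that $\sum_{i=j}^k\|s_i\|\lesssim\|s_k\|$.

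Case 1 gives $\tau_j\lesssim\omega(\|s_j\|)$. Applying (8) to $x_i$ and $x_j$, we get $\tau_i\lesssim\omega(\|s_k\|)$ for $j\le i\le k$. Now (11) at $i$ and (12) at $i-1$ yield

$$R_i\le R_{i-1}+C(\|s_{i-1}\|+\|s_i\|)\,\omega(\|s_k\|),\qquad j<i\le k .$$

Sum these inequalities and bound $R_j$ by Case 1. This proves (19), with a constant independent of $k-j$. □

The last lemma is the standard estimate for Gauss–Newton steps.

**Lemma 4.6.** Assume (A1)–(A3). There is a constant $b_2>0$ with the following property. Suppose that $\|h(y_0)\|\le b_2$ and that $\Omega$ contains the closed ball of radius $2\|h(y_0)\|/\beta$ about $y_0$. Then the sequence (6) stays in this ball, converges to a feasible point, and satisfies

$$\|h(y_i)\|\le2^{1-2^i}\|h(y_0)\| .$$

**Proof.** We have $\|y_{i+1}-y_i\|\le\|h(y_i)\|/\beta$. If both points lie in $\Omega$, Taylor's theorem gives $\|h(y_{i+1})\|\le C\|h(y_i)\|^2$. Take $b_2=1/(2C)$ and use induction, noting that $\sum_{i\ge0}2^{1-2^i}<2$. □

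### 4.2 Main Results

Theorems 4.1–4.3 hold for every choice of tentative values in Scheme 2.1.

**Theorem 4.1.** Assume (A1)–(A4). Either Algorithm 2.1 stops at a second-order point, or

$$\lim_{k\to\infty}\big[\|Z_k^T\nabla f_k\|+\|h_k\|+\gamma_k\big]=0 .$$

Every limit point in $\Omega$ is a second-order point. If the Hessians are $\nu$-Hölder, then, summing over all completed iterations,

$$\sum_k\Big(\sigma_k^{(2+\nu)/(1+\nu)}+\gamma_k^{(2+\nu)/\nu}\Big)\lesssim1. \tag{21}$$

**Proof.** If the algorithm does not stop, it accepts infinitely many steps, by Lemma 4.5. Lemma 4.3 gives $s_k\to0$, and (20) gives $\sigma_k\to0$ and $\tau_k\le\gamma_k\to0$. The assertion about limit points follows from the continuity of $\sigma$ and $\tau$.

By (9), (10), (12) and (13),

$$\|s_k\|\sigma_{k+1}+\gamma_k\|s_k\|^2+\|s_k\|^3\lesssim A_k. \tag{22}$$

In the Hölder case, (20) gives $\sigma_{k+1}^{1/(1+\nu)}\lesssim\|s_k\|$ and $\gamma_k^{1/\nu}\lesssim\|s_k\|$. Substituting these in (22) and applying Lemma 4.3 proves (21). □

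**Remark 4.1.** The theory of Ref. 1 asks only that the radius not decrease after an accepted step. If this condition replaces (R3), the limit inferior is still zero. Indeed, Lemma 4.3 and Case 1 of Lemma 4.5 do not use (R3). There are infinitely many anchors, since otherwise $\|s_k\|\ge\Delta_k\ge\Delta_{k-1}$ for all large $k$, contradicting $s_k\to0$. Along the anchors, (20) holds.

To prove convergence of the iterates, we use the Kurdyka–Łojasiewicz inequality in the following form (Ref. 20; Ref. 19, Section 4). Let a $C^1$ function $V$ be real analytic near $x_\star$, or definable there in an o-minimal structure (for example, semialgebraic). Then there are a neighborhood $U$ of $x_\star$, a number $d>0$, and a continuous concave function $\varphi$ on $[0,d)$ such that

$$\varphi'\big(V(x)-V(x_\star)\big)\,\|\nabla V(x)\|\ge1\quad\text{if }x\in U,\ 0<V(x)-V(x_\star)<d. \tag{23}$$

Here $\varphi(0)=0$, and $\varphi$ is $C^1$ on $(0,d)$ with $\varphi'>0$.

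**Theorem 4.2.** Assume (A1)–(A4), and let $x_\star\in\Omega$ be a limit point of an infinite sequence of iterates. Suppose that one of the following holds.

(a) Near $x_\star$, $f$ and $h$ are real analytic, or are definable in a common o-minimal structure.

(b) For some $c>0$, $f(y)-f(x_\star)\le c\|g(y)\|^2$ at all feasible $y$ near $x_\star$.

(c) $B(x_\star)$ is positive definite on the null space of $J(x_\star)^T$.

Then $\sum_k\|s_k\|<\infty$, and the whole sequence converges to the second-order point $x_\star$. Moreover,

$$\sigma_{k+1}=O\big(\sigma_k\,\omega(\sigma_k^{2/3})^{1/2}\big)\ \text{ in case (b)},\qquad \sigma_{k+1}=O\big(\sigma_k\,\omega(\sigma_k)\big)\ \text{ in case (c)}.$$

Both rates are superlinear. For Lipschitz Hessians their orders are $4/3$ and $2$.

**Proof.** In this proof, constants may also depend on $x_\star$ and the local hypothesis. Since $\nabla V=g+(\nabla\lambda)h+2\bar rJh$, we have $\|\nabla V\|\lesssim\sigma$. We first show that (23) holds with $\sigma(x)$ in place of $\|\nabla V(x)\|$.

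In case (a), $V$ is analytic or definable near $x_\star$, and it suffices to rescale $\varphi$.

In case (b), for $x$ near $x_\star$, Lemma 4.6 gives a feasible $y$ with $\|x-y\|\lesssim\sigma(x)$. Since $\sigma$ is Lipschitz, it is $O(\sigma(x))$ on the segment from $x$ to $y$. Hence

$$V(x)-V(x_\star)=[V(x)-V(y)]+[f(y)-f(x_\star)]\lesssim\sigma(x)^2, \tag{24}$$

and we may take $\varphi(D)=C\sqrt D$.

Case (c) implies (b), because $f$ is strongly convex near $x_\star$ in local $C^2$ coordinates on the feasible manifold.

Let $D_k=V_k-V(x_\star)$. By (16), $D_k$ eventually decreases strictly, and its limit is zero. Take $k$ large with $x_{k+1}\in U$. If $D_{k+1}\le D_k/2$, then (16) and (22) give

$$\|s_k\|\lesssim D_k^{1/3}\lesssim D_k^{1/3}-D_{k+1}^{1/3}.$$

If $D_{k+1}>D_k/2$, the same inequalities and the concavity of $\varphi$ give

$$\|s_k\|\lesssim\frac{D_k-D_{k+1}}{\sigma_{k+1}}\le(D_k-D_{k+1})\,\varphi'(D_k/2)\le2\big[\varphi(D_k/2)-\varphi(D_{k+1}/2)\big].$$

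Thus, with $\Psi(D)=D^{1/3}+\varphi(D/2)$,

$$\|s_k\|\le C\,[\Psi(D_k)-\Psi(D_{k+1})]. \tag{25}$$

Let $U$ contain the ball of radius $2\delta$ about $x_\star$. Choose a large $j$ such that $\|x_j-x_\star\|+C\Psi(D_j)<\delta$ and $\|s_k\|<\delta$ for all $k\ge j$. If $x_j,\dots,x_k$ lie within $\delta$ of $x_\star$, then $x_{k+1}\in U$. Summing (25) then shows that $x_{k+1}$ also lies within $\delta$ of $x_\star$. By induction, (25) holds for all $k\ge j$. This proves finite length and convergence.

In case (b), (16) and (24) give $A_k\lesssim\sigma_k^2$, so $\|s_k\|\lesssim\sigma_k^{2/3}$. By (20) and (22),

$$\sigma_{k+1}^2\lesssim\sigma_{k+1}\|s_k\|\,\omega(\|s_k\|)\lesssim\sigma_k^2\,\omega(\sigma_k^{2/3}).$$

In case (c), for large $k$ we have $\|t_k\|^2\lesssim t_k^TB_kt_k\le2T_k$. Hence $\|s_k\|^2\lesssim T_k+N_k\lesssim A_k\lesssim\sigma_k^2$, and (20) gives the stated rate. □

An *evaluation* means computing $f$, $h$ and their first and second derivatives at one point.

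**Theorem 4.3.** Assume (A1)–(A3), let the Hessians be $\nu$-Hölder, and let $\Omega$ contain the closed unit ball about each iterate. Then Algorithm 2.1 with Scheme 2.2 finds a point satisfying (5) in $O(K_\varepsilon)$ evaluations, where

$$K_\varepsilon=\varepsilon_g^{-(2+\nu)/(1+\nu)}+\varepsilon_H^{-(2+\nu)/\nu}+\log\log(4/\varepsilon_c).$$

**Proof.** Put $\varepsilon=c\min\{\varepsilon_g,\varepsilon_H^{1/\nu}\}$, where $c\le\frac12$ is a small constant. Call an iterate *good* if $\sigma\le\varepsilon$ and $\tau\le\varepsilon_H/2$. By (21), at most $O(K_\varepsilon)$ iterates are not good.

By (20), every trial radius at an iterate that is not good satisfies $\varepsilon\lesssim\Delta$. A rejection multiplies the radius by at most $\sqrt2a_2<1$, and an acceptance multiplies it by at most $a_4$. So the number of trial steps before the first good iterate is $O(K_\varepsilon+\log(1/\varepsilon))=O(K_\varepsilon)$.

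At every later pause, $\|h(y_0)\|\le\varepsilon$. For small $c$, Lemma 4.6 applies and gives $\|y_i-y_0\|\le2\varepsilon/\beta\le1$. Also for small $c$, the Lipschitz continuity of $g$ and (8) give $\|g(y_i)\|\le\varepsilon_g$ and $\tau(y_i)\le\varepsilon_H$ for all $i$. The bound $\|h(y_i)\|\le\varepsilon_c$ is reached in $O(\log\log(4/\varepsilon_c))$ steps.

The method therefore stops no later than a pause with $K=O(K_\varepsilon)$. All restoration steps up to and including that pause cost at most $2K$ evaluations. □

### 4.3 Lower Bound and Counterexamples

We first show that no term of $K_\varepsilon$ can be improved. For the first two terms, we rescale the unconstrained constructions of Carmon, Duchi, Hinder and Sidford (Ref. 21) and of Arjevani et al. (Ref. 22). These two arguments are not new and are included for completeness. The output point counts as an evaluation.

**Theorem 4.4.** Let $0<\nu\le1$ and $\varepsilon_g,\varepsilon_H,\varepsilon_c\in(0,\frac12]$. For every deterministic method that accesses the problem only through evaluations, there is a problem with $m=1$ on which it needs at least $cK_\varepsilon$ evaluations to satisfy (5). Here $c>0$ is an absolute constant, and $n$ may depend on the tolerances. On each slab $\{|z|<a\}$, where $z$ is the last variable, the problem satisfies (A1)–(A3) and has $\nu$-Hölder Hessians, with bounds depending only on $a$.

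**Proof.** It suffices to treat the three terms separately.

For the first two, let $\psi$ be a fixed smooth function on $\mathbb R^2$, bounded together with its first three derivatives, such that $\psi(v,v')=0$ for $|v|\le1$. For $0<\delta\le1$, let $M=\lfloor\delta^{-(2+\nu)}\rfloor$ and $y_0=2$, and define

$$G(y)=\sum_{i=1}^M\psi(y_{i-1},y_i),\qquad f(\xi,z)=\delta^{2+\nu}G(U^T\xi/\delta),\qquad h(\xi,z)=z,$$

where $U\in\mathbb R^{2M\times M}$ has orthonormal columns. We have $|G|\lesssim M$ and $\|\nabla G\|\lesssim\sqrt M$. The tridiagonal matrix $\nabla^2G$ is bounded and Lipschitz uniformly in $M$. Hence $f$, $\nabla f$, $\nabla^2f$ and the $\nu$-Hölder constant of $\nabla^2f$ are bounded by absolute constants.

Choose column $i$ of $U$ after query $i$ is made, orthogonal to the earlier columns and to the $\xi$-parts of the first $i$ queries. The terms of $G$ with index greater than $i$ vanish near query $i$, so the answer does not depend on later columns. Each of the first $M$ queries therefore has $y_M=0$. At such a point there is $j\in\{1,\dots,M\}$ with $|y_{j-1}|\ge2>|y_j|$.

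In the next two paragraphs, $\chi$ and $\zeta$ are smooth and are constant near $+\infty$ and near $-\infty$.

*Gradient term.* Let $\chi,\zeta$ be nonnegative and nondecreasing, with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$, and $\zeta'\ge1$ on $[-2,2]$. Put

$$\psi(v,v')=\chi(-v)\zeta(-v')-\chi(v)\zeta(v').$$

Both partial derivatives of $\psi$ are nonpositive, and the second is at most $-1$ at $(y_{j-1},y_j)$. So $\partial_jG\le-1$ and $\|g\|\ge\delta^{1+\nu}$. Take $\delta^{1+\nu}=2\varepsilon_g$.

*Curvature term.* Now let $\chi$ vanish on $[-1,1]$, be convex on $[-2,2]$, and be at least one outside $(-2,2)$. Let $\zeta\le0$, with $\zeta''\le-1$ on $[-2,2]$. For $\psi(v,v')=\chi(v)\zeta(v')$,

$$\partial_j^2G=\chi(y_{j-1})\zeta''(y_j)+\chi''(y_j)\zeta(y_{j+1})\le-1,$$

where the last term is absent if $j=M$. So $\tau\ge\delta^\nu$. Take $\delta^\nu=2\varepsilon_H$.

*Feasibility term.* Let $n=2$ and $f=0$, and start from $h=z$. Fix a smooth $\pi$ supported in $(-1,1)$ with $\pi(0)=1$. Let $\delta_{i+1}=\delta_i^4$, where $\delta_0$ is a small absolute constant. We maintain $\frac12\le h'\le2$, and $|h|\ge\delta_i$ at the first $i$ queries.

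If the next query $z_{i+1}$ has $|h(z_{i+1})|\ge\delta_{i+1}$, leave $h$ unchanged. Otherwise $z_{i+1}$ is at distance at least $(\delta_i-\delta_{i+1})/2>\delta_i/4$ from all earlier queries. Before answering, add

$$2\delta_{i+1}\,\pi\big(4(z-z_{i+1})/\delta_i\big)$$

to $h$. This preserves the earlier answers and makes $|h(z_{i+1})|\ge\delta_{i+1}$. The added function and its first three derivatives are $O(\delta_i)$, so all required bounds persist if $\delta_0$ is small. Success within $i$ queries requires $\delta_0^{4^i}\le\varepsilon_c$, which gives the last term. □

Started at the origin on any of these problems, Algorithm 2.1 never increases $|h|$. It therefore stays in a fixed slab, and Theorem 4.3 applies with uniform constants.

The two examples concern the original algorithm of Ref. 1, which uses $P^0$ and (4). They satisfy all the assumptions of Ref. 1, and their radii satisfy (R1)–(R3).

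**Example 4.1 (The limit inferior is not a limit).** Let the window in (4) have length at least two, and let the initial radius be $\Delta_\star=1$. On $\Omega=\mathbb R\times(-1,1)$, take

$$h(\xi,y)=y-c(\xi),\qquad f(\xi,y)=F(\xi)-\Lambda(\xi)h(\xi,y).$$

Near each integer $k\ge0$, we prescribe $c=c_k$, $\Lambda=\lambda_k$, and $F=F_k-p_k(\xi-k)$ with $p_k>0$. If these four sequences are bounded, translates of one smooth cutoff extend $c$, $\Lambda$ and $F$ to bounded functions with bounded derivatives of every order.

At a point with $\xi=k$ and $|h|\le1$, the multiplier is $\lambda_k$, and we have $g=(-p_k,0)$, $B=0$, $\Phi=F_k+rh^2$, and $s=(1,-h)$. Put

$$\alpha_j=\frac1{2(1+j\rho)},\qquad h_{2j}=0,\qquad h_{2j+1}=(-1)^j\alpha_j,\qquad \lambda_{2j}=\lambda_{2j+1}=(-1)^{j+1}.$$

Set $c_0=0$ and $c_{k+1}=c_k-h_{k+1}$, so that $|c_k|\le\frac12$. If all steps from the origin are accepted, the iterates have $\xi_k=k$ and the constraint values $h_k$ just listed. The predicted reductions are

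$$P^0_{2j}=p_{2j},\qquad P^0_{2j+1}=p_{2j+1}-\alpha_j+r_{2j+1}\alpha_j^2,$$

and the penalty update makes the second one positive. Define recursively

$$F_0=0,\qquad F_{2j+1}=F_{2j}-p_{2j}-r_{2j}\alpha_j^2,\qquad F_{2j+2}=F_{2j+1}-p_{2j+1}+\alpha_j .$$

Then $A_k=P_k^0$. So every step is accepted and the radius stays equal to one.

At even iterations the tentative penalty value passes the test. Since the window at iteration $2j+2$ contains $r_{2j}$, (4) gives $r_{2j+2}\le r_{2j}+\rho$. Hence $r_{2j}\alpha_j^2\le\alpha_j/2$.

Take $p_{2j+1}=\alpha_j/8$. Take $p_{2j}=\alpha_j/8$ if $F_{2j}\le0$, and $p_{2j}=1$ otherwise. Then $F_{2j+2}-F_{2j}$ lies in $[\alpha_j/4,\frac12]$ in the first case and in $[-1,-\frac12]$ in the second. Thus $F_k$ is bounded. Since $\sum_j\alpha_j=\infty$, the second case occurs infinitely often, and

$$\limsup_{k\to\infty}\|Z_k^T\nabla f_k\|=1 .$$

The iterates of Example 4.1 are unbounded, as Theorem 4.1 of Ref. 1 permits. In the next example they are bounded. It is related to the observation of Rebjock and Boumal (Ref. 23) that exact trust-region steps can be long near nonisolated minimizers.

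**Example 4.2 (The iterates need not converge for polynomial data).** For small $\mu>0$, let $h(\xi,y,z)=z$ and

$$f(\xi,y,z)=y^2\Big[1-\tfrac\mu2(\xi^2-1)+\big(\tfrac{\mu^2}4+\tfrac{3\mu}{16}\big)(\xi^2-1)^2\Big].$$

Start at $(1,1,0)$ with radius $\Delta_\star=3$, and keep this radius after accepted steps. At $(1,y,0)$ with $0<|y|\le1$, the reduced gradient and Hessian are

$$\begin{pmatrix}-\mu y^2\\2y\end{pmatrix},\qquad \begin{pmatrix}(2\mu^2+\mu/2)y^2&-2\mu y\\-2\mu y&2\end{pmatrix}.$$

The Hessian has determinant $\mu y^2$ and is positive definite. The trial step is the interior Newton step $(-2,-(1+2\mu)y,0)$. Its ratio is $(1-4\mu^2)/(1+\mu)$, which exceeds $\eta_2$ for small $\mu$. Since $f$ is even in $\xi$,

$$x_k=\big((-1)^k,(-2\mu)^k,0\big).$$

Hypotheses (a) and (b) of Theorem 4.2 hold at both limit points. Nevertheless, the iterates do not converge, and $\sigma_k$ decreases only linearly.

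## 5 Concluding Remarks

With the term (2) in the predicted reduction and an expanding radius, El-Alem's subsequential theorem becomes a theorem about the whole sequence. It no longer needs Lipschitz Hessians, a continuous null-space basis, or a nondecreasing lower bound on the penalty parameter. Under the additional hypotheses of Theorems 4.2 and 4.3, the same estimates give convergence to one point and, with restoration, optimal evaluation complexity.

Like Ref. 1, the analysis uses exact Hessians, exact subproblem solutions and a Jacobian of uniformly full rank. The optimality claim concerns the dependence on the tolerances. We have not optimized the dependence on the problem constants.
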